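\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fK}{\mathfrak{K}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{An elementary proof of the functional singular value decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the functional singular value
decomposition (Gervini, 2012, Theorem 1), including its assertions on absolute
and uniform convergence. The proof treats a bivariate function as a curve in a
Hilbert space. The projection theorem and dominated convergence give a complete
set of eigenfunctions, and the triangle inequality turns mean-square
convergence into uniform convergence. We do not use compact operators, weak
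compactness, the spectral theorem, or the theorems of Mercer and Dini. An
explicit bound on the truncation error comes as a by-product.
\end{abstract}

\section{Introduction}

Many functional data sets consist of surfaces, such as mortality rates indexed
by age and year. Their mean $\mu(s,t)$ is conveniently summarized by a series
$\sum_k\lambda_k^{1/2}\phi_k(s)\psi_k(t)$ with orthonormal factors. This
expansion goes back to Schmidt (1907). Gervini (2012) developed it into a
statistical tool, the functional singular value decomposition (FSVD). His
Theorem 1, on which the method rests, gives the expansions of $\mu$ and of two
associated kernels and describes how they converge.

The usual proofs, however, depend on a good deal of theory. Existence is
deduced from the spectral theory of compact operators (Gervini, 2012; Kressner
et al., 2023). Uniform convergence is deduced from the theorem of Mercer
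(1909), which in turn is normally proved with Dini's theorem (e.g.~Gheondea,
2025). Most of the work lies inside these quoted results.

Here we prove the whole theorem directly, by looking at the sections
$\mu_s=\mu(s,\cdot)$. There are two observations. First, suppose we maximize
$\int\langle\mu_s,f\rangle^2\dd s$ over the unit vectors $f$ orthogonal to all
eigenfunctions. A maximizing sequence becomes asymptotically orthogonal to
every section, so the supremum is zero and the eigenfunctions are complete.
There is no need to make the sequence converge. Second, the truncation error at
$s$ is the distance from $\mu_s$ to a subspace. It therefore varies no faster
than $\mu_s$ does, and if it is small in mean square it is small everywhere.

Section \ref{sec:FSVD} states the theorem and the error bound. Section
\ref{sec:comparison} compares the proof with earlier ones and identifies the
ideas it borrows. The proofs are given in full in the Appendix.

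\section{The functional singular value decomposition\label{sec:FSVD}}

Let $\cS$ and $\cT$ be closed bounded intervals of positive length, and let
$\mu$ be any real function in $L^2(\cS\times\cT)$, for instance the mean of a
bivariate process. Put
\[
k_1(s_1,s_2)=\int_{\cT}\mu(s_1,t)\mu(s_2,t)\dd t,\qquad
k_2(t_1,t_2)=\int_{\cS}\mu(s,t_1)\mu(s,t_2)\dd s .
\]
Eigenvalues and eigenfunctions of a kernel are those of its integral operator.
All norms and inner products are those of $L^2$. The sequences below may be
finite, and they are empty if $\mu=0$.

\begin{theorem}\label{thm:FSVD}
The kernels $k_1$ and $k_2$ have orthonormal eigenfunctions $\{\phi_k\}$ and
$\{\psi_k\}$, respectively, with common eigenvalues
$\lambda_1\geq\lambda_2\geq\cdots>0$, for which the following expansions hold
in $L^2$:
\begin{align}
k_1(s_1,s_2)&=\sum_{k\geq1}\lambda_k\phi_k(s_1)\phi_k(s_2),\label{eq:k1}\\
k_2(t_1,t_2)&=\sum_{k\geq1}\lambda_k\psi_k(t_1)\psi_k(t_2),\label{eq:k2}\\
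\mu(s,t)&=\sum_{k\geq1}\lambda_k^{1/2}\phi_k(s)\psi_k(t).\label{eq:mu}
\end{align}
When $\mu$ is continuous, so are the $\phi_k$ and the $\psi_k$, and
(\ref{eq:k1}) and (\ref{eq:k2}) hold at every point, with absolute and uniform
convergence on $\cS^2$ and $\cT^2$. In that case (\ref{eq:mu}) also holds at
every point, provided that its series converges uniformly.
\end{theorem}

This is Theorem 1 of Gervini (2012), except that the last assertion is made
there under absolute as well as uniform convergence. Some proviso is needed in
that assertion, because the series (\ref{eq:mu}) of a continuous function can
diverge at a point (Jeong and Townsend, 2024).

The proof also measures the effect of truncation. Write
\[
\mu^{(p)}(s,t)=\sum_{k\leq p}\lambda_k^{1/2}\phi_k(s)\psi_k(t),\qquad
\tau_p=\sum_{k>p}\lambda_k,\qquad
\omega(\delta)=\sup_{|s-u|\leq\delta}\|\mu_s-\mu_u\| .
\]

\begin{theorem}\label{thm:bound}
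If $\mu$ is continuous and $0<\delta\leq|\cS|$, then for all $s_1,s_2\in\cS$,
\[
\sum_{k>p}\lambda_k|\phi_k(s_1)\phi_k(s_2)|
\leq\bigl\{\omega(\delta)+(\tau_p/\delta)^{1/2}\bigr\}^2 .
\]
\end{theorem}

Our proof of the $L^2$ assertions applies unchanged to unbounded intervals.
For uniform convergence, boundedness is implicit in Gervini's use of Mercer's
theorem, and it cannot be dropped. To see this, take
$\mu(s,t)=\sum_{k\geq1}a_k(s)b_k(t)$ on $[0,\infty)^2$, where $a_k$ is the tent
function of height one on $[k,k+2^{-k}]$ and $b_k$ is a continuous function of
norm one vanishing outside $(k,k+1)$. Then $\mu$ is continuous and square
integrable, but the $k$th term of (\ref{eq:k1}) is $a_k(s_1)a_k(s_2)$, whose
maximum is one for every $k$.

\section{Comparison with earlier proofs\label{sec:comparison}}

A proof of Theorem \ref{thm:FSVD} has to produce enough eigenfunctions, and it
has to pass from mean-square to uniform convergence. Gervini (2012) quotes the
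spectral theorem for the first task. For the second he quotes Mercer's theorem
for $k_2$ and refers to a technical report for a similar argument for $k_1$.
Both quoted results are taken from Gohberg et al.~(2003).

The classical self-contained treatments construct an eigenfunction as a limit.
Schmidt (1907) estimates the traces of the iterated kernels and proves that the
normalized iterates converge. Kellogg (1922) iterates a single function and
extracts a convergent subsequence. The variational method (Riesz and Sz.-Nagy,
1955, ch.~VI) extracts a subsequence from a maximizing sequence, using
compactness of the operator, and then repeats the construction on orthogonal
complements.

The shortest route we can assemble from known arguments obtains a maximizer by
weak compactness of the unit ball, identifies the sum of (\ref{eq:k1}) at each
point by Parseval's identity, and finishes with Dini's theorem. Our proof is
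simpler than that route in two ways. The selection of a weakly convergent
subsequence is replaced by the projection theorem, which is needed in any case
to work with orthonormal bases. The pointwise identification and Dini's theorem
are both replaced by the single inequality (\ref{eq:uniform}), which also gives
a rate. Thus two auxiliary theorems disappear, together with their proofs, and
none is added. If those two theorems are granted for free, the routes are of
similar length. What we assume is elementary Hilbert space geometry
(projections, orthonormal bases, separability of $L^2$), the theorems of Fubini
and of dominated convergence, and uniform continuity of a continuous function
on a closed rectangle.

The individual devices are not ours. Estimate (\ref{eq:approx}) is the standard
one of the variational method. Testing a sequence separately against the null
space and the range of an operator is familiar from the mean ergodic theorem
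and from Weyl's criterion for the essential spectrum. Dominated convergence
over the sections is a known way of proving that integral operators are compact
(Yosida, 1980, ch.~X). The view of $\mu$ as a Hilbert-space-valued function is
used by Kressner et al.~(2023), and for Mercer's theorem by Carmeli et
al.~(2005). Takhanov (2022) bounds the uniform error in terms of $\tau_p$ for
differentiable kernels, using Mercer's theorem and the Gagliardo--Nirenberg
inequality; (\ref{eq:uniform}) is an elementary interpolation inequality of the
same kind. Our contribution is the combination of these devices into the proof
below, which we have not seen elsewhere.

\appendix

\section{Appendix}

By Fubini's theorem, $\mu_s\in L^2(\cT)$ for all $s$ in a set $\cS_0$ of full
measure, and $\int\|\mu_s\|^2\dd s=\|\mu\|^2$. Define
\[
(\fM f)(s)=\langle\mu_s,f\rangle,\qquad
(\fM^*g)(t)=\langle\mu(\cdot,t),g\rangle .
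\]
By the Cauchy--Schwarz inequality and Fubini's theorem, these are bounded,
mutually adjoint operators between $L^2(\cT)$ and $L^2(\cS)$, and $\fM\fM^*$
and $\fK=\fM^*\fM$ have kernels $k_1$ and $k_2$.

\subsection{Proof of Theorem 1}

\paragraph{Step 1: the eigenfunctions of $\fK$ are complete.}
Let $H$ be the space of functions orthogonal to all eigenfunctions of $\fK$,
including those with eigenvalue zero. Since $\fK$ is self-adjoint,
$\fK H\subseteq H$. Suppose $H\neq\{0\}$. Let $\lambda$ be the supremum of
$\|\fM f\|^2$ over unit vectors $f\in H$, and take unit vectors $f_n\in H$ with
$\|\fM f_n\|^2\to\lambda$. From
$\|\fK f_n\|^2=\langle\fM f_n,\fM\fK f_n\rangle\leq\lambda\|\fK f_n\|$ we get
$\|\fK f_n\|\leq\lambda$. Hence $\fA=\fK-\lambda I$ satisfies
\begin{equation}\label{eq:approx}
\|\fA f_n\|^2=\|\fK f_n\|^2-2\lambda\|\fM f_n\|^2+\lambda^2
\leq2\lambda(\lambda-\|\fM f_n\|^2)\to0 .
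\end{equation}
The functions $h$ with $\langle h,f_n\rangle\to0$ form a closed subspace,
because $\|f_n\|=1$. This subspace contains the range of $\fA$, since
$\langle\fA g,f_n\rangle=\langle g,\fA f_n\rangle\to0$. It also contains the
orthogonal complement of that range, which is $\ker\fA$, since $f_n\in H$. So
it is all of $L^2(\cT)$. In particular $\langle\mu_s,f_n\rangle\to0$ for
$s\in\cS_0$. As $\langle\mu_s,f_n\rangle^2\leq\|\mu_s\|^2$, dominated
convergence gives
\[
\lambda=\lim_{n\to\infty}\int_{\cS}\langle\mu_s,f_n\rangle^2\dd s=0 .
\]
Then $\fK f_1=0$, so the unit vector $f_1\in H$ is an eigenfunction and is
orthogonal to itself. This contradiction shows that $H=\{0\}$.

\paragraph{Step 2: the components.}
Distinct eigenspaces of $\fK$ are orthogonal. By Step 1, joining orthonormal
bases of them gives an orthonormal basis $B$ of $L^2(\cT)$, countable by
separability. The eigenvalue of $\psi\in B$ is $\|\fM\psi\|^2$, and by
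Parseval's identity
\begin{equation}\label{eq:trace}
\sum_{\psi\in B}\|\fM\psi\|^2
=\int_{\cS}\sum_{\psi\in B}\langle\mu_s,\psi\rangle^2\dd s=\|\mu\|^2<\infty .
\end{equation}
So the members of $B$ with positive eigenvalue can be listed as
$\psi_1,\psi_2,\ldots$ with $\lambda_1\geq\lambda_2\geq\cdots$. Put
$\phi_k(s)=\lambda_k^{-1/2}\langle\mu_s,\psi_k\rangle$ for $s\in\cS_0$. Then
\begin{equation}\label{eq:pair}
\fM\psi_k=\lambda_k^{1/2}\phi_k,\qquad\fM^*\phi_k=\lambda_k^{1/2}\psi_k .
\end{equation}
Hence $\fM\fM^*\phi_k=\lambda_k\phi_k$ and
$\langle\phi_j,\phi_k\rangle
=\lambda_j^{-1/2}\langle\psi_j,\fM^*\phi_k\rangle=\delta_{jk}$.
From here on we use only orthonormality, (\ref{eq:pair}) and
$\sum\lambda_k=\|\mu\|^2$. These facts are symmetric in $s$ and $t$, so
whatever we prove for (\ref{eq:k1}) also holds for (\ref{eq:k2}).

\paragraph{Step 3: convergence in $L^2$.}
Let $Q_p$ be the orthogonal projection onto $\{\psi_k:k\leq p\}^\perp$, and put
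$e_p(s)=\|Q_p\mu_s\|$. The coefficient of $\mu_s$ along $\psi_k$ is
$\lambda_k^{1/2}\phi_k(s)$, and
$k_1(s_1,s_2)=\langle\mu_{s_1},\mu_{s_2}\rangle$. Therefore
$Q_p\mu_s=\mu_s-\mu^{(p)}(s,\cdot)$ and, for all $s_1,s_2\in\cS_0$,
\begin{equation}\label{eq:remainder}
k_1(s_1,s_2)-\sum_{k\leq p}\lambda_k\phi_k(s_1)\phi_k(s_2)
=\langle Q_p\mu_{s_1},Q_p\mu_{s_2}\rangle .
\end{equation}
Setting $s_1=s_2$ and integrating, we find
\[
\|\mu-\mu^{(p)}\|^2=\|e_p\|^2=\|\mu\|^2-\sum_{k\leq p}\lambda_k=\tau_p\to0 ,
\]
which proves (\ref{eq:mu}). The remainder (\ref{eq:remainder}) is bounded in
absolute value by $e_p(s_1)e_p(s_2)$, whose norm in $L^2(\cS^2)$ is $\tau_p$.
This proves (\ref{eq:k1}).

\paragraph{Step 4: the continuous case.}
If $\mu$ is continuous, we take $\cS_0=\cS$, and $\omega(\delta)\to0$ as
$\delta\to0$ by uniform continuity. Thus $\fM f$ is continuous for every $f$,
and likewise $\fM^*g$ for every $g$. So $\phi_k$ and $\psi_k$ have continuous
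versions, for which (\ref{eq:pair}) holds at every point.

Since $Q_p$ does not increase norms, $e_p(s)\leq\omega(\delta)+e_p(u)$ whenever
$|s-u|\leq\delta$. Average this over $u$ in a subinterval of $\cS$ of length
$\delta$ that contains $s$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:uniform}
e_p(s)\leq\omega(\delta)+(\tau_p/\delta)^{1/2}
\qquad(s\in\cS,\ 0<\delta\leq|\cS|).
\end{equation}
Letting $p\to\infty$ and then $\delta\to0$ shows that $e_p\to0$ uniformly. By
(\ref{eq:remainder}), the series (\ref{eq:k1}) converges to $k_1$ uniformly on
$\cS^2$. On the diagonal, (\ref{eq:remainder}) now reads
$\sum_{k>p}\lambda_k\phi_k(s)^2=e_p(s)^2$, so by Cauchy--Schwarz again
\begin{equation}\label{eq:absolute}
\sum_{k>p}\lambda_k|\phi_k(s_1)\phi_k(s_2)|\leq e_p(s_1)e_p(s_2).
\end{equation}
Hence the series of absolute values converges uniformly too.

Finally, if the series (\ref{eq:mu}) converges uniformly, its sum is
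continuous. By Step 3 the sum equals the continuous function $\mu$ almost
everywhere, and therefore everywhere. $\blacksquare$

\subsection{Proof of Theorem 2}

Insert (\ref{eq:uniform}) into (\ref{eq:absolute}). $\blacksquare$

\section*{References}

\begin{description}
\item Carmeli, C., De Vito, E., and Toigo, A. (2005). Reproducing kernel
Hilbert spaces and Mercer theorem. arXiv:math/0504071.

\item Gervini, D. (2012). The functional singular value decomposition for
bivariate stochastic processes. arXiv:1211.7336.

\item Gheondea, A. (2025). An operator theoretical approach to Mercer's
theorem. arXiv:2512.06475.

\item Gohberg, I., Goldberg, S., and Kaashoek, M. A. (2003). \emph{Basic
Classes of Linear Operators}. Basel: Birkh\"{a}user.

\item Jeong, S., and Townsend, A. (2024). Extending Mercer's expansion to
indefinite and asymmetric kernels. arXiv:2409.16453.

\item Kellogg, O. D. (1922). On the existence and closure of sets of
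characteristic functions. \emph{Mathematische Annalen}, 86, 14--17.

\item Kressner, D., Ni, T., and Uschmajew, A. (2023). On the approximation of
vector-valued functions by volume sampling. arXiv:2304.03212.

\item Mercer, J. (1909). Functions of positive and negative type, and their
connection with the theory of integral equations. \emph{Philosophical
Transactions of the Royal Society of London}, Ser.~A, 209, 415--446.

\item Riesz, F., and Sz.-Nagy, B. (1955). \emph{Functional Analysis}. New York:
Ungar.

\item Schmidt, E. (1907). Zur Theorie der linearen und nichtlinearen
Integralgleichungen. I.~Teil. \emph{Mathematische Annalen}, 63, 433--476.

\item Takhanov, R. (2022). On the speed of uniform convergence in Mercer's
theorem. arXiv:2205.00487.

\item Yosida, K. (1980). \emph{Functional Analysis} (6th edition). Berlin:
Springer-Verlag.
\end{description}

\end{document}
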